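# When analogies become rules: Backlash and the emergence of norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population repeatedly plays a finite coordination game under varying circumstances. Its members predict each other's behavior from similar past cases and from unrefuted theories, and each outcome becomes a precedent. We ask when behavior settles on a fixed rule from circumstances to actions. We assume that circumstances are i.i.d. on a finite set, the agents share a possibly asymmetric similarity function, cases are not discounted, outcomes are occasionally disturbed, and a generic no-tie condition holds. A rule emerges almost surely in all such environments if and only if the game has no *backlash*: no switch of actions can, through a chain of incentives, encourage its own reversal. If there is backlash, then in an open set of environments outcome frequencies oscillate forever with positive probability. In particular, agents who wish to match the prevailing action are guaranteed a norm with two actions, but not with three.

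*JEL classification:* C73, D83

*Keywords:* Case-based reasoning; Social norms; Precedent; Coordination games; Fictitious play

## 1. Introduction

Consider people who must decide whether to tip, how to dress, or whom to let pass first. Each wishes to act as the others will, and consults similar occasions in the past. Their decisions then enter the record on which later decisions rely. Does this process produce a norm, that is, a rule that tells a newcomer what to do in each situation without reference to the record? Or can precedents keep overturning each other?

The view that conventions rest on precedent goes back at least to Lewis (1969), and Sugden (2011) stresses its dependence on judgments of similarity. Gayer and Gilboa (2014, hereafter GG) study the issue in the framework of Gilboa, Samuelson, and Schmeidler (2013), where agents weigh both analogies and theories. They show that if the agents' predictions generate a path that fits one of their theories, rule-based reasoning eventually dominates. They also show that every path is generated by some weights. Their argument that analogies give way to rules counts the analogical procedure itself as a theory, and so places no restriction on the behavior it produces. Finally, they observe that under persistent noise all theories are refuted and analogies take over. What the population then does is left open.

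We answer this question for finite coordination games. The setting is GG's noisy endogenous process, with i.i.d. circumstances, a shared similarity function, no discounting of past cases, and a generic no-tie condition. Say that one switch of actions *encourages* another if observing the first makes the second more profitable. A game has *backlash* if a chain of encouragements leads from a switch to its reverse.

If there is no backlash, the population almost surely adopts a fixed rule after finitely many periods, whatever the similarity function. No agent needs to have conceived of this rule. If there is backlash, there is an open set of similarity functions under which, with positive probability, even the frequencies of outcomes fail to converge. Thus a finite test on payoffs identifies exactly the games in which reasoning by precedent can be relied upon to create norms.

Learning by similarity in games has been studied by LiCalzi (1995), Steiner and Stewart (2008), and Argenziano and Gilboa (2012), among others. If circumstances are read as players, our process is fictitious play with random revision on a weighted directed network. Fictitious play may cycle (Shapley, 1964; Jordan, 1993), even in coordination games (Foster and Young, 1998). Relatedly, Apt, Simon, and Wojtczak (2022) show that coordination games on directed graphs may lack pure equilibria.

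On the positive side, Krishna (1992) and Berger (2008) obtain convergence of fictitious play from strategic complementarities combined with diminishing returns. The closest general result that we know is due to Benaïm and Faure (2012), who build on Hirsch (1985) and extend Hofbauer and Sandholm (2002). They prove that stochastic approximations with nondegenerate noise approach the equilibria of a smooth, cooperative, irreducible vector field. Our dynamics need have none of these three properties. Best replies are exact, hence discontinuous. Similarities and cross effects in payoffs may vanish. Moreover, a game without backlash need not have increasing differences under any ordering of its actions.

The idea that lasting oscillation requires negative feedback is familiar from mathematical biology (Thomas, 1981; see Angeli, Hirsch, and Sontag, 2009, for smooth systems). Our contribution is to identify the relevant feedback in the payoffs, and to prove that its absence is necessary and sufficient for guaranteed convergence of the discontinuous process.

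Section 2 presents the model and Section 3 the characterization. Section 4 treats heterogeneous populations and processes without noise. Proofs are in the Appendix.

## 2. Framework

### 2.1. Analogies and theories

In each period $t=0,1,\ldots$ a characteristic $x_t\in X$ is observed, and then an outcome $y_t\in Y$ is realized. Both sets are finite, and $|Y|\ge2$.

The agents share a similarity function $s:X\times X\to\mathbb R_+$ with $s(x,x)>0$. The number $s(x',x)$ is the relevance of a past case with characteristic $x'$ when the present characteristic is $x$. It need not be symmetric (see Tversky, 1977).

The agents also share a countable, possibly empty, set of theories with summable nonnegative weights. A theory predicts one outcome given the past and the current characteristic, and is discarded upon its first error. If the current characteristic is $x$, outcome $y$ receives the weight

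$$w_t(x)(y)=c_t\sum_{i<t}s(x_i,x)\mathbf 1_{\{y_i=y\}}+\rho_t(x,y),$$

where $\rho_t(x,y)$ is the weight of the unrefuted theories that predict $y$. We denote the total weight of unrefuted theories by $\rho_t$. The factors $c_t$ satisfy $c_t\ge c(t+1)^{-\beta}$ for some $c,\beta>0$. This is GG's similarity model without memory decay, under their polynomial lower bound on the weight of analogies.

### 2.2. The endogenous process

An agent who takes action $a\in Y$ when the outcome is $y$ obtains $u(a,y)$. Throughout, $u$ is a *coordination game*:

$$u(y,y)>u(a,y)\qquad\text{whenever }a\ne y.$$

A best reply to $w\in\mathbb R_+^Y$ maximizes $\sum_y w(y)u(a,y)$. The population would choose a best reply $f_t(x)$ to $w_t(x)$, with ties resolved by any function of the history. We call $f_t:X\to Y$ the *rule in force*. GG's agents choose an outcome of maximal weight, which corresponds to the *matching game* $u(a,y)=\mathbf 1_{\{a=y\}}$.

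Characteristics are i.i.d. with a full-support distribution $p$. With probability $\alpha\in(0,1)$ the outcome is $f_t(x_t)$. Otherwise a shock occurs, and the outcome is drawn from a full-support distribution $q$. All draws are independent. For the matching game and uniform $q$, this is the hybrid model of GG's Section 5.3 with constant noise. The process may start after any given finite history.

An *environment* specifies all the above apart from $u$. We write $F_t$ for the empirical distribution of $(x_i,y_i)_{i<t}$.

### 2.3. Norms

A *norm emerges* if there is a rule $f:X\to Y$ such that $f_t=f$ for all large $t$. Under a rule $f$, cases have the distribution

$$F^f(x,y)=p(x)\big[\alpha\mathbf 1_{\{f(x)=y\}}+(1-\alpha)q(y)\big],$$

and they generate the weights $w^f(x)=\sum_{x'}s(x',x)F^f(x',\cdot)$. The rule is *self-confirming* if $f(x)$ is a best reply to $w^f(x)$ for every $x$.

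An ordered pair of distinct actions $a\to b$ is a *switch* if, for some strictly positive $w$, the best replies are exactly $a$ and $b$. The gain from the switch is

$$d_{ab}(y)=u(b,y)-u(a,y).$$

An environment is *regular* if

$$d_{ab}\cdot w^f(x)\ne0\qquad\text{for every rule }f,\text{ every }x,\text{ and every switch }a\to b.\tag{1}$$

For any $u$, $s$ and $\alpha$, condition (1) holds on an open set of pairs $(p,q)$ of full measure. Indeed, $d_{ab}$ is not constant. Hence, for $q$ outside finitely many hyperplanes, all the numbers $\alpha d_{ab}(y)+(1-\alpha)\,q\cdot d_{ab}$ are nonzero. Each expression in (1) is then a nonzero linear form in $p$.

## 3. The emergence of norms

### 3.1. Backlash

The switch $a\to b$ *encourages* the switch $a'\to b'$ if

$$d_{a'b'}(b)>d_{a'b'}(a).$$

That is, replacing a precedent $a$ by a precedent $b$ makes $b'$ more attractive relative to $a'$. Every switch encourages itself, and reversing both switches preserves the relation.

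The game has *backlash* if some finite sequence of switches, each encouraging the next, begins with $a\to b$ and ends with $b\to a$. This can be checked by finding the switches through linear programming and then searching a directed graph.

**Theorem 1.** *For every finite coordination game, the following are equivalent.*

*(i) The game has no backlash.*

*(ii) In every regular environment, a norm emerges almost surely.*

*(iii) In every regular environment, $F_t$ converges almost surely.*

Three examples illustrate the condition.

First, suppose that $Y$ is linearly ordered and $u$ has weakly increasing differences. An upward switch then encourages only upward switches, and likewise for downward ones, so there is no backlash. This covers all two-action coordination games, absolute and quadratic loss, and the minimum-effort game.

Second, the matching game with at least three actions has backlash:

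$$1\to2,\qquad 3\to2,\qquad 3\to1,\qquad 2\to1.$$

Action 2 replaces 1 in one situation, and this helps it replace 3 in a second. The decline of 3 allows 1 to take over a third situation. That success, in turn, supports the return of 1 in the first.

Third, let $Y=\{-1,1\}^3$ describe three issues, with

$$u(a,y)=a_1y_1+a_2\big(y_2+\tfrac13y_1\big)+a_3\big(y_3+\tfrac13y_2-\tfrac13y_1\big).$$

The switches are the changes of a single issue. Encouragement never leads to a lower-numbered issue, and it preserves direction within an issue, so there is no backlash. Yet raising issue 1 leads both to lowering issue 3 and, through issue 2, to raising it. Hence no linear order on $Y$ gives increasing differences.

### 3.2. Games without backlash

**Proposition 1.** *Suppose that the game has no backlash and the environment is regular. Then a norm emerges almost surely. The rules that emerge with positive probability are exactly the self-confirming ones.*

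Shocks make the weight of theories negligible, so the proposition describes a population whose reasoning is analogical but whose conduct follows a rule.

The logic is as follows. Absence of backlash allows the payoff comparisons to be arranged in groups. Each group affects only itself and later groups, and all feedback within a group is positive. Suppose that the earlier groups have settled, and compare two societies, one slightly ahead of the other in the current group. The leading society makes each upward switch earlier and each downward switch later. As long as the trailing society keeps changing its behavior, this difference in timing grows. Since frequencies are bounded, a long enough chain of societies, each ahead of the next, must contain one that settles. Finally, the necessary head starts are of the size of ordinary sampling fluctuations. The actual society therefore always retains a chance of settling that is bounded away from zero.

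### 3.3. Games with backlash

**Proposition 2.** *Suppose that the game has backlash. There are a set $X$, a number $\alpha_0<1$, and a nonempty open set of pairs $(s,p)$ with $s>0$, such that the following holds in every environment with these features and $\alpha\in(\alpha_0,1)$. With positive probability, the frequency of some outcome, conditional on some characteristic, has upper and lower limits at least $1/3$ apart. After suitable finite histories, this probability is arbitrarily close to one.*

The construction assigns a characteristic to each switch in the backlash. Stable precedents elsewhere keep the agents nearly indifferent about that switch, so their choice is decided by analogy with the preceding characteristic. A wave of change travels around the chain and returns reversed. The agents all take the same action in every period. What fails is the persistence of the action they agree on.

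## 4. Variants

### 4.1. Heterogeneous similarity

GG raise the question of populations whose members reason differently. Let there be finitely many types, each with its own population share, coordination payoffs, similarity function, factors $c_t$, and theories. Let $f_t(x)$ be the action chosen by the largest share, with ties between shares resolved by a fixed order. Regularity now means that (1) holds for each type.

**Proposition 3.** *(a) If $|Y|=2$, a norm emerges almost surely in every regular heterogeneous environment.*

*(b) For every game with backlash, there is a regular environment with five equally large types who play that game, each having a symmetric and strictly positive similarity function, in which $F_t$ diverges with positive probability.*

Thus cycles do not require any individual to judge similarity asymmetrically. Aggregation can supply the asymmetry.

### 4.2. Purely endogenous processes

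Let $\alpha=1$, and suppose that agents use analogies only and resolve ties by a fixed order. The only randomness is now the order in which circumstances arise. The initial history matters here, since unanimous precedents simply reproduce themselves.

**Proposition 4.** *Under these assumptions:*

*(a) If $|Y|=2$, a norm emerges almost surely in every regular heterogeneous environment, from every initial history.*

*(b) In a game with backlash, for $(s,p)$ as in Proposition 2, there are initial histories after which $F_t$ diverges with probability arbitrarily close to one.*

We do not know whether (a) extends, for a homogeneous population, to all games without backlash. Our results also do not cover discounted memory or exact ties in (1).

### 4.3. Main messages

Rule-like behavior does not require rule-based reasoning: analogies can produce a norm after theories have lost all influence. Whether they are bound to do so is determined, under our assumptions, by the absence of backlash. For GG's matching game, the dividing line lies between two actions and three.

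## Appendix A. Proofs

Vector inequalities are coordinatewise, a scalar in such an inequality stands for a constant vector, and the norm is the maximum norm. The unit vector of action $a$ is $\mathbf 1_a$.

### A.1. Preliminaries

**Lemma 1.** *Let $a$ and $a'$ be best replies to $w$ and $w'$ in $\mathbb R^Y_+$. There is a possibly empty path of switches from $a$ to $a'$, each step $b\to b'$ of which satisfies $d_{bb'}\cdot w\le0\le d_{bb'}\cdot w'$.*

*Proof.* No three of the vectors $u(b,\cdot)$ are collinear, since the middle action could never be a unique best reply. Hence the weights at which three given actions tie form a subspace of codimension two.

Adding a small multiple of $\mathbf 1_a$ to $w$ makes $a$ the unique best reply. So there is a strictly positive $\hat w$, arbitrarily near $w$, at which $a$ is optimal and no two actions tie. Choose $\hat w'$ near $w'$ in the same way, also avoiding the hyperplanes spanned by $\hat w$ and one of the subspaces above.

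The segment from $\hat w$ to $\hat w'$ meets no triple tie. Along it, the best reply therefore passes from $a$ to $a'$ through switches, visiting no action twice. At each step, $d_{bb'}$ changes sign from negative to positive, so $d_{bb'}\cdot\hat w<0<d_{bb'}\cdot\hat w'$. Let the endpoints tend to $w,w'$ along a subsequence on which the path is constant. □

Taking $w=w'$ shows that, in a regular environment, the best reply to $w^f(x)$ is unique.

Next, let $g$ be a real function on $X\times Y$ with $|g|\le L$. Conditional on any history of length $T\ge1$, with probability at least $1-40L^2/G^2$,

$$\Big|\sum_{i=T}^{t-1}\Big(g(x_i,y_i)-\int g\,dF^{f_i}\Big)\Big|\le G\sqrt T\,(t/T)^{2/3}\qquad\text{for all }t\ge T.\tag{2}$$

Indeed, the sum is a martingale with increments bounded by $2L$. By Kolmogorov's inequality, the probability of a violation in $[2^jT,2^{j+1}T]$ is at most $8L^2G^{-2}2^{-j/3}$. Summing over $j\ge0$ gives the bound.

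We shall use logarithmic time, $t=Te^\tau$. For a step function $\bar v$, the function

$$z(\tau)=\frac1t\Big(Tz(0)+\int_T^t\bar v(t')\,dt'\Big)\tag{3}$$

solves $\dot z=\bar v(Te^\tau)-z$.

**Lemma 2.** *(a) Almost surely, $\rho_t/c_t\to0$.*

*(b) Let $M_0$ be a distribution on $X\times Y$ and let $\iota>0$. For all large $T$ there is a history of length $T$, of positive probability, after which the following has probability at least $1-\iota$. For all $\tau\ge0$ and $t=\lfloor Te^\tau\rfloor$,*

$$\rho_t\le c_t\quad\text{and}\quad|F_t-M(\tau)|\le\iota,\qquad\text{where }\dot M=F^{f_t}-M,\quad M(0)=M_0.$$

*Proof.* A theory survives a period with conditional probability at most $\lambda=1-(1-\alpha)\min_yq(y)<1$. Thus $\sum_tE\rho_t/c_t<\infty$, which proves (a).

For (b), extend the initial history by i.i.d. draws from a full-support distribution close to $M_0$. Under these draws, too, $E\rho_T$ decays exponentially. By the law of large numbers and Markov's inequality, some extension has $|F_T-M_0|\le\iota/2$ and exponentially small $\rho_T$. Because of shocks, it has positive probability in the actual process.

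After this history, the probability that $\rho_t>c_t$ for some $t\ge T$ is at most $\rho_T\sum_{t\ge T}\lambda^{t-T}/c_t$, which tends to zero. The bound on $F_t$ follows from (2) and (3), applied to the indicator of each case with $G=T^{1/4}$. □

### A.2. A lemma on ordered paths

This deterministic lemma is the main step. Fix $L\ge1$ and a finite set $V\subset[-L,L]^n$, no element of which has a zero coordinate.

A *path* is a pair $(z,v)$ on $[0,\infty)$. Here $v$ is a right-continuous $V$-valued function with finitely many jumps in each bounded interval, and $z$ is the continuous solution of $\dot z=v-z$ with $z(0)\in[-L,L]^n$. Then $|z|\le L$, and $z$ is $2L$-Lipschitz.

A family of paths is *$\nu$-monotone* if, for any two members $(z,v)$ and $(z',v')$, possibly identical, and all $\tau,\sigma\ge0$,

$$v'(\tau)\not\ge v(\sigma)\quad\Longrightarrow\quad z'_l(\tau)\le\nu e^{-\tau/3}\ \text{ and }\ z_l(\sigma)\ge-\nu e^{-\sigma/3}\ \text{ for some }l.\tag{4}$$

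**Lemma 3.** *There are $K\in\mathbb N$ and $A,\nu_0>0$, depending only on $V$ and $L$, with the following property. Let $(z^j,v^j)_{j=0}^K$ be $\nu$-monotone, with $0<\nu\le\nu_0$ and $z^{j+1}(0)-z^j(0)\ge A\nu$ for all $j<K$. Then some $v^j$ is eventually constant.*

*Proof.* Let $\mu\in(0,1]$ bound from below both the absolute values of coordinates in $V$ and the gaps between distinct values of a coordinate. Set

$$\kappa=\frac{\mu}{8L},\qquad H=\log\frac1\kappa,\qquad B=\frac{6}{\mu\kappa(1-e^{-\kappa/3})},\qquad\varepsilon_0=\frac1{112\,nLB}\le\frac\kappa2 .$$

**Step 1: A coordinate near zero has recently been pushed both ways.** Suppose that $\sigma\ge H$, $|z_l(\sigma)|\le\mu/2$ and $0<h\le\kappa$. We claim that, on a subset of $I=[\sigma-H,\sigma)$ of measure at least $h$, the function $v_l$ is negative and takes a positive value within distance $h$.

Let $m$ be the measure of $\{v_l<0\}\cap I$. Solving the differential equation gives

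$$z_l(\sigma)\ge\mu-2Le^{-H}-2Lm=\tfrac34\mu-2Lm.$$

Hence $m\ge\kappa$. Symmetrically, $v_l$ is positive on part of $I$. Each maximal negative interval in $I$ therefore adjoins a positive one, and contributes at least the smaller of $h$ and its own length. The contributions total at least $\min(h,m)=h$.

In Steps 2–4, let $(z,v)$ and $(z',v')$ be members $j$ and $j+1$ of the family. Put $\Delta^r(\tau)=z'(\tau)-z(\tau+r)$, so that

$$\Delta^r(\tau)=e^{-(\tau-\tau_0)}\Delta^r(\tau_0)+\int_{\tau_0}^\tau e^{-(\tau-\sigma)}\big[v'(\sigma)-v(\sigma+r)\big]d\sigma.\tag{5}$$

Write $\nu_\tau=2\nu e^{-\tau/3}$. If $|r|\le1$ and $v'(\tau)\not\ge v(\tau+r)$, then (4) provides a *witness*: a coordinate $l$ with $z'_l(\tau)\le\nu_\tau$ and $z_l(\tau+r)\ge-\nu_\tau$. A witness satisfies

$$\Delta^r_l(\tau)\le2\nu_\tau,\qquad|z_l(\tau+r)|\le\nu_\tau+\max\{0,-\Delta_l^r(\tau)\}.\tag{6}$$

Say that there is a *lead of $\varepsilon$* at $\tau$ if $v'(\tau)\ge v(\tau+r)$ for all $|r|\le\varepsilon$. For $\tau_0\ge1$, let $\mathcal P(\tau_0,\varepsilon,\delta)$ be the statement that:

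- $\nu_{\tau_0}\le\delta$;
- $\Delta^r(\tau_0)\ge-\delta$ for all $|r|\le\varepsilon$;
- there is a lead of $\varepsilon$ throughout $[\tau_0,\tau_0+H]$.

**Step 2: A lead persists.** We claim that if $\mathcal P(\tau_0,\varepsilon,\delta)$ holds and $B\delta\le\varepsilon\le\kappa$, there is a lead of $\varepsilon-B\delta$ throughout $[\tau_0,\infty)$.

For $i\ge0$ define

$$\sigma_i=\tau_0+H+i\kappa,\qquad h_i=\frac{6\delta}{\mu\kappa}e^{-i\kappa/3},\qquad\lambda_i=\varepsilon-\sum_{i'<i}h_{i'}.$$

Since $\sum_i h_i=B\delta$, it suffices to prove by induction that there is a lead of $\lambda_i$ on $[\tau_0,\sigma_i)$. This is given for $i=0$.

Assume it for $i$ and fix $|r|\le\lambda_{i+1}$. Suppose that $v'(\tau)\ge v(\tau+r)$ fails somewhere in $[\sigma_i,\sigma_{i+1})$. Let $\tau$ be the first such time and $l$ a witness. The integrand in (5) is nonnegative before $\tau$, so $\Delta^r(\tau)\ge-\delta$. By (6),

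$$|z_l(\sigma_i+r)|\le2\delta+2L\kappa\le\mu/2.$$

Apply Step 1 at $\sigma_i+r$ with $h=h_i$. Since $|r|+h_i\le\lambda_i$, the induction hypothesis gives $v_l'(\sigma)-v_l(\sigma+r)\ge2\mu$ on a subset of $[\sigma_i-H,\sigma_i)$ of measure $h_i$. On this set the exponential factor in (5) is at least $\kappa/3$. Consequently

$$\Delta_l^r(\tau)\ge\tfrac23\mu\kappa h_i-\delta e^{-i\kappa}\ge3\delta e^{-i\kappa/3}>2\nu_\tau,$$

contrary to (6).

**Step 3: A small lead grows.** Set

$$H'=\log\frac1{\varepsilon_0},\quad\ell=H'+H+3,\quad W=1+(n|V|+1)\ell,\quad\eta=\frac{\mu e^{-W}}{32L},\quad\theta=\frac\eta B .$$

Let $\varepsilon\le\varepsilon_0$ and $\varepsilon^\pm=(1\pm\eta)\varepsilon$. We claim that $\mathcal P(\tau_0,\varepsilon,\theta\varepsilon)$ implies $\mathcal P(\tau_1,\varepsilon^+,\theta\varepsilon^+)$ for some $\tau_1>\tau_0$.

By Step 2 there is a lead of $\varepsilon^-$ on $[\tau_0,\infty)$. Hence

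$$\Delta^r(\tau)\ge-\theta\varepsilon e^{-(\tau-\tau_0)}\qquad(|r|\le\varepsilon^-,\ \tau\ge\tau_0).\tag{7}$$

Extending a bound on $\Delta^r$ from $|r|\le\varepsilon^-$ to $|r|\le\varepsilon^+$ costs at most $4L\eta\varepsilon$, by the Lipschitz property.

*Choice of a block.* For an interval $I\subset[\tau_0+1,\infty)$, let

$$N_l^\pm(I)=\{\sigma\in I:\ v_l(\sigma\pm r)>v_l(\sigma)\text{ for some }r\in[0,\varepsilon^-]\}.$$

Say that $l$ *oscillates* in $I$ if both sets have measure at least $\varepsilon^-/2$. Otherwise $v_l$ is monotone on $I$ outside a set of measure less than $\varepsilon^-/2$. To see this, suppose for instance that $N_l^+(I)$ is the small set. Any two points of its complement in $I$ are joined by an increasing chain in that complement with steps of length at most $\varepsilon^-$, and $v_l$ rises at no step.

Divide $[\tau_0+1,\tau_0+W)$ into $n|V|+1$ blocks of length $\ell$. For each $l$, take the longest initial union of blocks in which $l$ does not oscillate. Outside the exceptional set, $v_l$ is constant on each of these blocks, apart from at most $|V|-1$ of them. Discard the latter, and also the block immediately after the union.

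At most $n|V|$ blocks are discarded in total, so some block $[\sigma_*,\sigma_*+\ell)$ remains. Each coordinate is then of one of two kinds:

- *active*: it oscillates in $[\tau_0+1,\sigma_*)$;
- *quiet*: $v_l$ equals a constant $v_l^*$ on the block, outside a set of measure at most $\varepsilon_0$.

We shall choose $\tau_1\in[\sigma_*+H'+1,\sigma_*+H'+2]$. Consider any such $\tau_1$, and any $\tau\in[\tau_1,\tau_1+H]$.

*Active coordinates.* Let $|r|\le\varepsilon^-$. Use $N_l^+$ if $r\le0$ and $N_l^-$ otherwise. For $\sigma$ in this set, the lead of $\varepsilon^-$ gives $v'_l(\sigma-r)\ge v_l(\sigma)+\mu$. By (5),

$$\Delta^r_l(\tau)\ge\tfrac14\mu e^{-W}\varepsilon-\theta\varepsilon\ge7L\eta\varepsilon.$$

Thus, for all $|r|\le\varepsilon^+$, we have $\Delta^r_l(\tau)\ge3L\eta\varepsilon>2\nu_\tau$. In particular, $l$ is not a witness.

*Quiet coordinates.* On $[\sigma_*+H',\sigma_*+\ell)$ we have $|z_l-v_l^*|\le4L\varepsilon_0$, so $|z_l|\ge3\mu/4$. If $l$ were a witness for some $|r|\le\varepsilon^+$, then (6) and (7) would give

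$$|z_l(\tau+r)|\le2\theta\varepsilon+4L\eta\varepsilon\le6L\varepsilon_0<\tfrac34\mu,$$

a contradiction.

As no coordinate is a witness, there is a lead of $\varepsilon^+$ on $[\tau_1,\tau_1+H]$. It remains to choose $\tau_1$ so that $\Delta^r_l(\tau_1)\ge-\theta\varepsilon^+$ for quiet $l$. For such $l$,

$$\int_{\sigma_*+H'}^{\sigma_*+H'+3}|\dot z_l|\le2L\varepsilon_0+12L\varepsilon_0=14L\varepsilon_0.$$

Averaging over the unit interval of possible values, we find a $\tau_1$ such that

$$\sum_{l\text{ quiet}}\ \int_{\varepsilon^-\le|r|\le\varepsilon^+}|\dot z_l(\tau_1+r)|\,dr\le4\eta\varepsilon\cdot14nL\varepsilon_0=\tfrac12\theta\varepsilon .$$

Together with (7) and $\tau_1\ge\tau_0+1$, this gives $\Delta^r_l(\tau_1)\ge-\theta\varepsilon$ for $|r|\le\varepsilon^+$. The claim follows.

**Step 4: The lead reaches a fixed size.** Take $\nu_0=\theta\varepsilon_0/2$ and $A=e^{H+1}(5+4L/\theta)$, and put $\varepsilon=2\nu/\theta\le\varepsilon_0$.

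Up to the first failure of $v'\ge v$, we have $\Delta^0(\tau)\ge A\nu e^{-\tau}$. By (6), no failure occurs in $[0,H+1]$. For $\tau\in[1,H+1]$ and $|r|\le\varepsilon$, the Lipschitz property then gives $\Delta^r(\tau)\ge5\nu>2\nu_\tau$. Thus $\mathcal P(1,\varepsilon,\theta\varepsilon)$ holds.

Apply Step 3 until $\varepsilon$ lies in $(\varepsilon_0,2\varepsilon_0]$, and then apply Step 2. We obtain a lead of $\varepsilon_0/2$ at all large times.

**Step 5: Counting paths.** Suppose that no $v^j$ is eventually constant. We claim that, in every interval $[\tau,\tau+H]$, each path has $|z_l|\le\mu/2$ at some time for some $l$.

Otherwise all coordinates of $z$ keep their signs on the interval and exceed $\nu$ in absolute value. Applying (4) to the path and itself shows that $v$ equals a constant $v^*$ there. Thus $|z(\tau+H)-v^*|\le\mu/4$. This bound persists as long as $v=v^*$, and by (4) it precludes a first departure from $v^*$. So $v$ is eventually constant, a contradiction.

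By this claim, Step 1 and Step 4, the following holds for each $j<K$ and all large $\tau$. For some $l$, we have $v^{j+1}_l-v^j_l\ge2\mu$ on a subset of $[\tau-H,\tau+H]$ of measure $\varepsilon_0/2$. Since also $v^{j+1}\ge v^j$ eventually, (5) yields

$$\sum_l\big(z_l^{j+1}-z_l^j\big)(\tau+H)\ge\mu\varepsilon_0\kappa^2-o(1)\qquad(\tau\to\infty).$$

Summing over $j$ gives $K\mu\varepsilon_0\kappa^2\le2nL$. Any $K$ that violates this inequality proves the lemma. □

### A.3. Proof of Proposition 1

#### A.3.1. Scores

An *index* is a pair $k=(x,a\to b)$. From each two indices that differ only in the direction of the switch we retain one, to be specified below. For $k=(x,a\to b)$ define

$$g_k(x',y)=s(x',x)d_{ab}(y),\qquad S_{t,k}=\sum_{i<t}g_k(x_i,y_i),\qquad\tilde S_{t,k}=\frac{d_{ab}\cdot w_t(x)}{c_t}.$$

Let $g$ be the vector of the functions $g_k$, and let $\gamma^k=g(x,b)-g(x,a)$. Then $\gamma^k_k>0$. Moreover, $\gamma^k_l>0$ implies that the switch of $k$ encourages that of $l$. Reversing $k$ changes the sign of the coordinate $g_k$ and of the vector $\gamma^k$. By regularity, the drift $v(f)=\int g\,dF^f$ has no zero coordinate.

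We may assume that $|\tilde S_t-S_t|\le1$ for all $t$ after a deterministic date $T_0$. To justify this, let the agents ignore theories in any period after $T_0$ in which the bound would fail. By Lemma 2(a), the modified process coincides with the original one with probability tending to one as $T_0\to\infty$. So it suffices to prove emergence for each modified process.

Consider two histories, possibly of different lengths, with rules $f,f'$ and scores $\tilde S,\tilde S'$. Lemma 1 gives the following *crossing property*.

> For each $x$, the vector $g(x,f'(x))-g(x,f(x))$ is a sum of terms $\pm\gamma^k$, and the sum is nonempty if $f'(x)\ne f(x)$. A term $+\gamma^k$ occurs only if $\tilde S_k\le0\le\tilde S'_k$. A term $-\gamma^k$ occurs only if $\tilde S_k'\le0\le\tilde S_k$.

#### A.3.2. Groups

Draw an arrow from $k$ to $l$ if $\gamma^k_l\ne0$. Call the strongly connected components *groups*, and order them so that no arrow leads to an earlier group.

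The directions of the indices can be chosen so that $\gamma^k_l\ge0$ within each group. This is the balance argument of Harary (1953), and the resulting cascade is like that of Angeli, Hirsch, and Sontag (2009). Fix $k_0$ in a group, and consider both directions of every member. Call a directed member *accessible* if it can be reached from $k_0$, within the group, by steps with $\gamma^k_l>0$.

Every member has an accessible direction, because directions can be chosen successively along a path. Suppose that some member had two. Continuing from both along a path back to $k_0$, we would reach both directions of $k_0$, which gives backlash. So each member has exactly one accessible direction, and we retain it. A negative $\gamma^k_l$ within the group would make the reverse of $l$ accessible, which is impossible.

We prove by induction over groups that each $S_{t,k}/t$ converges almost surely to a nonzero limit. By the crossing property, $f_t$ is then eventually constant.

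Let $C$ be a group of size $n$, and assume the claim for earlier groups. From now on, $S$, $\tilde S$, $g$, $v$ and $\gamma^k$ are restricted to $C$. Let $\mathcal E$ be the event that $v(f_t)$ is eventually constant. By (2) and regularity, it suffices to show that $P(\mathcal E)=1$.

Let $\mathcal A_T$ be the event that, at all $t\ge T$, every score $S_{t,k}$ of an earlier group exceeds one in absolute value and has the sign it had at $T$. By induction, $P(\mathcal A_T)\to1$.

Compare any two dates, no earlier than $T\ge T_0$, on continuations of a common history of length $T$, both continuations lying in $\mathcal A_T$. In the crossing property, earlier indices do not occur, and later indices contribute zero on $C$. Therefore

$$g(x,f'(x))\ge g(x,f(x))\text{ for all }x,\quad\text{unless }\tilde S'_k\le0\le\tilde S_k\text{ for some }k\in C.\tag{8}$$

#### A.3.3. Ordered copies

The *noise* of a period specifies the characteristic, whether a shock occurs, and the outcome if it does. A *word* is the noise of $n$ consecutive periods.

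List the indices of $C$ as $(x^k,a^k\to b^k)$. The *low word* consists of the shocks $(x^k,a^k)$ in this order, and the *high word* of the shocks $(x^k,b^k)$. Both have probability at least some $\pi>0$. Replacing the low word by the high word raises $S$ by $\sum_{k\in C}\gamma^k\ge\gamma_0$, for some $\gamma_0>0$.

Let $L=\max(1,\max|g|)$ and $V=\{v(f):f\in Y^X\}$, and take $K,A,\nu_0$ from Lemma 3. Choose $G$ so that $40L^2n(K+1)/G^2\le1/4$. Put

$$J=\lceil3/\gamma_0\rceil,\qquad D=\frac{4AG\sqrt{2n+1}}{\gamma_0\pi}.$$

Given a history of large length $T$, construct continuations $j=0,\ldots,K$ in three stages.

1. Copy $j$ receives $jJ$ high words followed by $(K-j)J$ low words.
2. For each of the next $T$ words, draw a word from the true distribution and an independent uniform $U\in[0,1]$. All copies receive this word, except that copy $j$ replaces a low word by the high word if $U\le jD/\sqrt T$.
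3. From date $T'=T+n(KJ+T)\le(2n+1)T$ on, all copies receive common noise with the true distribution.

Let $P_T$ be the true law of the noise given the history, and $Q_j$ its law in copy $j$. Stage 1 contributes a factor of at most $\pi^{-KJ}$ to the second moment of $dQ_j/dP_T$. Each word of Stage 2 contributes at most $1+2K^2D^2/(\pi T)$. By the Cauchy–Schwarz inequality, every event $\mathcal B$ satisfies

$$Q_j(\mathcal B)^2\le\Lambda P_T(\mathcal B),\qquad\Lambda=\pi^{-KJ}e^{2K^2D^2/\pi}.\tag{9}$$

The constant $\Lambda$ depends neither on $T$ nor on the history.

Call the history *good* if $P_T(\mathcal A_T^c)\le1/(64\Lambda(K+1)^2)$. The probability of a good history tends to one. Given a good history and large $T$, the following three events hold together with probability at least $1/2$.

- All copies lie in $\mathcal A_T$. By (9), this fails with probability at most $1/8$.
- For each $j<K$, copies $j$ and $j+1$ receive different words at least $\pi D\sqrt T/2$ times in Stage 2. These counts are binomial with means at least $\pi D\sqrt T$, so this fails with probability at most $1/8$.
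- Inequality (2), started at $T'$, holds for every copy and every coordinate in $C$. This fails with probability at most $1/4$.

Assume these events. After Stage 1 we have $S^{j+1}-S^j\ge3$, and hence $\tilde S^{j+1}>\tilde S^j$. By (8), a period of common noise cannot reduce the gap. Neither can a period in which the two words differ, since it adds some $\gamma^k\ge0$. Inductively, the gap never falls, and

$$S_{T'}^{j+1}-S_{T'}^j\ge\tfrac12\gamma_0\pi D\sqrt T\ge2AG\sqrt{T'}.$$

Set $\nu=2G/\sqrt{T'}$, which is at most $\nu_0$ for large $T$. Define paths by

$$v^j(\tau)=v\big(f^j_{\lfloor T'e^\tau\rfloor}\big),\qquad z^j(0)=S^j_{T'}/T'.$$

Their initial gaps are at least $A\nu$. For $t=T'e^\tau$ and large $T$, (2) and (3) give

$$\big|z^j(\tau)-\tilde S^j_{\lfloor t\rfloor}/t\big|\le\frac{G\sqrt{T'}e^{2\tau/3}+L+1}{t}\le\nu e^{-\tau/3}.$$

Together with (8), this shows that the family is $\nu$-monotone. By Lemma 3, some copy lies in $\mathcal E$.

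It follows that $Q_j(\mathcal E)\ge1/(2K+2)$ for some $j$. By (9),

$$P_T(\mathcal E)\ge\frac1{4\Lambda(K+1)^2}$$

at all sufficiently long good histories. We conclude as in Benaïm and Faure (2012). By Lévy's zero–one law, $P_T(\mathcal E)\to\mathbf 1_{\mathcal E}$ almost surely. As the lower bound holds with probability tending to one, $P(\mathcal E)=1$. This completes the induction.

#### A.3.4. Which rules emerge

Return to the original process. If $f_t=f$ eventually, then almost surely $F_t\to F^f$ and $w_t(x)/(tc_t)\to w^f(x)$. Hence $f$ is self-confirming.

Conversely, let $f$ be self-confirming. By regularity, $f(x)$ is the unique best reply to all weights near $w^f(x)$. Apply Lemma 2(b) with $M_0=F^f$, small $\iota$ and large $T$. Up to a first departure from $f$ we have $M=F^f$, and on the event in that lemma this forces $f_t=f$. So, with positive probability, no departure occurs. □

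### A.4. Proofs of Proposition 2 and Theorem 1

Let $a_j\to b_j$, $j=0,\ldots,N$, be a backlash. Since switches encourage themselves, we may take $N\ge5$. Extend the sequence to all integers by $(a_{j+N},b_{j+N})=(b_j,a_j)$. Each switch still encourages the next. Choose strictly positive vectors $\omega_j=\omega_{j+N}$ whose best replies are exactly $a_j$ and $b_j$.

Let $X$ be the disjoint union of a *ring* $\mathbb Z/N\mathbb Z$ and a set of *anchors* $\{\hat y:y\in Y\}$. For small $\varepsilon>0$, define a nonnegative reference function by

$$s^*(\hat y,\hat y)=1,\qquad s^*(j-1,j)=2\varepsilon,\qquad s^*(\hat y,j)=\omega_j(y)-\varepsilon\mathbf 1_{\{y\in\{a_{j-1},b_{j-1}\}\}},$$

with all other entries zero. Our open set consists of the pairs $(s,p)$ with $s>0$ close to $s^*$ and $p$ close to uniform.

In Lemma 2(b), write $M(x,\cdot)=p(x)[\alpha m_x+(1-\alpha)q]$, so that $\dot m_x=\mathbf 1_{f_t(x)}-m_x$. On the event in that lemma, $|X|w_t(x)/(tc_t)$ approximates $\sum_{x'}s^*(x',x)m_{x'}$. The error is uniformly as small as we wish, provided the open set, $1-\alpha_0$, $\iota$ and $1/T$ are small.

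Consider states of the form

$$m_{\hat y}=\mathbf 1_y,\qquad m_j=\tfrac{1-\xi_j}2\mathbf 1_{a_j}+\tfrac{1+\xi_j}2\mathbf 1_{b_j},\qquad\xi_{j+N}=-\xi_j\in[-1,1].$$

The reference weights are $\mathbf 1_y$ at anchor $\hat y$, and

$$\omega_j+\varepsilon\xi_{j-1}\big(\mathbf 1_{b_{j-1}}-\mathbf 1_{a_{j-1}}\big)$$

at ring point $j$. For small $\varepsilon$, all actions other than $a_j$ and $b_j$ are inferior at $j$ by a fixed margin. By encouragement, the advantage of $b_j$ over $a_j$ is a positive multiple of $\xi_{j-1}$.

Put $\delta=0.001$. If the error is small enough, states of this form are preserved, and

$$\dot\xi_j=\chi_j-\xi_j,\qquad\chi_j\in\{-1,1\},\qquad\chi_j=\operatorname{sign}\xi_{j-1}\ \text{ whenever }|\xi_{j-1}|\ge\delta.\tag{10}$$

This is a perturbed negative feedback ring of the kind studied by Glass and Pasternack (1978) and Jordan (1993). We verify oscillation directly. Say that the ring is in *phase $j$* if

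$$\xi_j\le-\delta,\qquad\xi_{j+1}\ge0.5,\qquad\xi_{j+2},\ldots,\xi_{j+N-1}\ge0.3.$$

From such a state until $\xi_{j+1}$ reaches $\delta$, the variables $\xi_j$ and $\xi_{j+1}$ move toward $-1$, and the other listed variables toward $1$. The elapsed time $\tau$ is finite and satisfies $e^{-\tau}\le1.001/1.5<0.668$. At its end,

$$\xi_j<-0.33,\qquad\xi_{j+2},\ldots,\xi_{j+N-1}>0.53.$$

Then $\xi_{j+1}$ falls to $-\delta$ in time less than $0.003$, during which no variable moves by more than $0.006$. Since $\xi_{j+N}=-\xi_j$, the ring is now in phase $j+1$.

Choose $M_0$ in phase 0. Then $\xi_1\ge0.5$ and $\xi_1\le-0.5$ both occur at arbitrarily late times. For $\alpha_0\ge0.9$ and small $\iota$, the frequency of $b_1$ given characteristic 1 oscillates by at least $1/3$. This has probability at least $1-\iota$ after the history of Lemma 2(b), which proves Proposition 2.

In Theorem 1, (i) implies (ii) by Proposition 1, and (ii) implies (iii) by (2). Proposition 2 holds for an open set of $p$ and for every $q$, so it includes regular environments. Hence (iii) implies (i). □

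### A.5. Proof of Proposition 3

(a) Write $Y=\{0,1\}$. Use indices $k=(i,x)$, where $i$ is a type, with $g_k(x',y)=s_i(x',x)d^i_{01}(y)$ and $\gamma^k=g(x,1)-g(x,0)$. Define $\tilde S_k$ from type $i$'s weights. Then $\gamma^k\ge0$ and $\gamma^k_k>0$.

If the winning action at $x$ is 0 at one history and 1 at another, some type $i$ chooses 0 at the first and 1 at the second. For $k=(i,x)$, this gives $\tilde S_k\le0\le\tilde S'_k$. The opposite change is symmetric, so the crossing property holds. Lemma 2 holds for finitely many types with the same proof. Sections A.3.1–A.3.3 now apply, with no reorientation needed.

(b) Use the ring and anchors of A.4. For types $i=0,\ldots,4$ and a small $\zeta>0$, set

$$s_i(x,j)=s_i(j,x)=\zeta^{(j-i)\bmod N}s^*(x,j)$$

whenever $j$ is a ring point and $x$ is $j-1$ or an anchor. Set $s_i(\hat y,\hat y)=1/\zeta$, and give all remaining entries a common, sufficiently small positive value. Each $s_i$ is symmetric and strictly positive.

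Rescaling $s_i(\cdot,x)$ does not affect the ranking that analogies induce at $x$. Up to such a rescaling, $s_i(\cdot,x)$ is within $O(\zeta)$ of $s^*(\cdot,x)$, except when $x$ is the ring point $i-1$. So, at every characteristic, at least four types choose as in A.4.

At ring point $j$, one of $a_j,b_j$ therefore obtains at least two votes, while any other action obtains at most one. When $|\xi_{j-1}|\ge\delta$, at least four types agree. Thus (10) holds, and the argument of A.4 applies. A small change in $(p,q)$ ensures regularity. □

### A.6. Proof of Proposition 4

(a) Use the scores of A.5(a). Now $\tilde S=S$, and the rule in force is a nondecreasing function of $S$. Also, $g(x,0)\le0\le g(x,1)$, with strict inequalities in the coordinates $(i,x)$.

Insert idle periods as follows. At each date, draw $x$ and an independent fair coin $o\in\{0,1\}$, and record the case only if $o=f_t(x)$. The recorded cases have the law of the original process. The score increment is $g(x,f_t(x))\mathbf 1_{\{o=f_t(x)\}}$. Its mean is $v(f_t)/2$, and for each $(x,o)$ it is nondecreasing in $f_t(x)$.

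Suppose that $S'\ge S$, and that the upper copy receives coin 1 while the lower one receives coin 0. The gap then rises by

$$g(x,1)\mathbf 1_{\{f'(x)=1\}}-g(x,0)\mathbf 1_{\{f(x)=0\}}\ge0.$$

Since $f'\ge f$, at least one indicator equals one. The rise is therefore bounded away from zero in every coordinate $(i,x)$.

Let the low and high words list all of $X$, with all coins equal to 0 and to 1, respectively. Ordered copies remain ordered, and each replacement of a low word by a high word raises every coordinate of the gap by a fixed positive amount. Apply A.3.3 with all indices treated as one group, words of length $|X|$, and drift $v/2$. That argument does not use strong connectivity. It shows that all scores divided by $t$ have nonzero limits, so $f_t$ is eventually constant.

(b) Take a long initial history whose empirical distribution is close to the $M_0$ of A.4. There are no theories, and (2) and (3) give the remaining conclusion of Lemma 2(b). The argument of A.4 then applies with $\alpha=1$. □
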